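# Multimodal Online Federated Learning without Convexity: Complex Step Sizes Give Sublinear Regret for Linear Encoder–Head Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multimodal online federated learning (MMO-FL), clients train modality encoders and a shared head by online gradient descent. The existing regret analysis assumes that the loss is convex in all weights jointly, which fails even when the encoders and the head are linear. We study such networks under a norm constraint, measuring regret on the inputs that the clients actually use. With any constant real step size in $(0,1]$, a periodic schedule of sensor outages can force linear regret, even though the underlying data never change. The remedy is to make the step sizes complex, that is, to pair the hidden units and rotate the gradient within each pair. For every convex Lipschitz loss of the output and every stream, this gives regret $\tilde O(\sqrt T)$ at width $\tilde O(D\sqrt T)$, where $D$ is the number of weights per hidden unit. For losses linear in the output and oblivious streams, one random angle suffices: width $2r$ competes in expectation with the best orthonormal network of width $r$, at the minimax rate. In particular, Oja's algorithm with a random complex step size has expected regret $O(\sqrt{T\log D})$ on every fixed sequence of symmetric matrices of norm at most one. It uses $O(D)$ memory and one matrix–vector product per round.

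## I. Introduction

Devices in the Internet of Things collect streams from several kinds of sensors, and these sensors fail intermittently. Wang et al. [1] proposed MMO-FL for this setting. Each modality has an encoder, a head fuses the encoded features, clients take local gradient steps, and a server averages the weights. They prove $O(\sqrt T)$ regret for complete data, and a bound with an additional linear term when modalities are missing.

All of these bounds assume that the loss is jointly convex in the head and the encoders. Suppose that both are linear. Negating every weight leaves the network's output unchanged, so convexity would make the zero network optimal. The theory therefore leaves a basic question open: *can gradient descent on the layers of an encoder–head network compete with the best network in hindsight?*

We answer this question for networks whose output is quadratic in the weights, a class that includes linear encoders with a linear head. Our contributions are as follows. Each holds for any number of clients and local iterations.

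1. **Real step sizes fail.** With a norm constraint, three classes, three additively fused scalar modalities and the cross-entropy loss, MMO-FL can have regret $\Omega(T)$ at every width and from every initialization. The data are the same in every round. Only the working sensor changes, on a schedule that depends on the step size (Theorem 1).

2. **Complex step sizes succeed.** With fixed complex step sizes and a suitable initialization, the same algorithm has regret $O(\sqrt{T\log(DT)}\,\log T)$ for all convex Lipschitz losses of the output. The guarantee is deterministic and uses width $O(D\sqrt{T\log(DT)})$ (Theorem 2).

3. **Narrow networks suffice for linear losses.** On oblivious streams, one random complex step size gives expected regret $O(r\sqrt{T\log(eD/r)})$ against orthonormal networks of width $r$. The learner has width $2r$, and the rate is optimal for $r\le D/2$. The bound tolerates quantized uploads and has a high-probability version (Theorem 3).

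Section II discusses earlier work. Sections III and IV give the model and the workflow. Section V states the regret bounds, Section VI specializes them to online eigenvector learning, and Section VII concludes. The proofs are in the appendices.

## II. Related Work

### A. Multimodal Online Federated Learning

The regret analysis of [1] has been extended to modality imbalance [2]. Another line of work corrects the gradient bias caused by missing covariates [3]. Our obstruction is of a different kind, since it occurs with exact gradients of the loss being scored. It also differs from modality competition [4], which concerns offline training of nonlinear encoders.

### B. Nonconvex Online Gradient Descent

Regret bounds are known when a network stays close to its linearization [5], and when gradient descent imitates mirror descent [6], [7]. The mirror-descent equivalence is tied to commuting parametrizations [8], and a product of two matrices does not generally have this property. For Oja's algorithm [9], Garber proved regret bounds in a semi-adversarial model [10] and for matrices with common eigenvectors [11]. We assume neither commutativity nor a distribution for the data.

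### C. Online Eigenvector Learning

Matrix multiplicative weights attains the optimal regret $O(\sqrt{T\log D})$ with an eigendecomposition in each round [12]. Hazan, Kale and Warmuth [13] asked whether $O(D^2)$ time per round suffices. Faster methods followed [14]–[16]. The best known to us [16] has optimal regret, stores the cumulative matrix, and multiplies by it $\tilde O(T^{1/4})$ times per round. It also handles adaptive adversaries. For oblivious sequences and expected regret, our Corollary 1 answers the question of [13] without storing any matrix.

### D. Complex Interpolation

Our analytic idea comes from the multivariate Golden–Thompson inequality of Sutter, Berta and Tomamichel [17], and from its half-disc version by Garg, Lee, Song and Srivastava [18]. These inequalities compare the exponential of a sum with products of exponentials having complex coefficients. Lemmas 3 and 4 below are scalar forms of this idea, and Lemma 4 is an instance of Carleman's classical formula. The area estimate in Appendix D is a standard doubling argument; compare [19]. Complex momentum has been used in games [20]. To our knowledge, the use of complex step sizes to obtain regret bounds is new.

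## III. System Model

There are $K$ clients, $M$ modalities, $C$ classes and $T$ rounds. An input is $x=(x^1,\dots,x^M)\in\mathbb R^d$. It may consist of raw readings or of fixed features. We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\langle A,B\rangle=\operatorname{tr}(AB)$ for symmetric matrices.

A network has linear encoders $U^1,\dots,U^M$ and a linear head $V$. Its output is
$$o=2V\sum_{m=1}^M (U^m)^\top x^m\in\mathbb R^C .$$
Stack $V,U^1,\dots,U^M$ into a matrix $\Theta$ with $D=C+d$ rows. Each column holds the weights of one hidden unit, and the number of columns is the width. Define
$$X(\Theta)=\Theta\Theta^\top,\qquad \operatorname{dil}(G)=\begin{pmatrix}0&G\\G^\top&0\end{pmatrix}.$$
Then $o_c=\langle \operatorname{dil}(e_cx^\top),X(\Theta)\rangle$, so the loss of client $k$ in round $t$ has the form
$$f_{t,k}(\Theta)=g_{t,k}(X(\Theta)).$$
Our upper bounds use only this form. They therefore also cover concatenated features (with $D=MC+d$), inner products between two encoders, and quadratic activations with a fixed head.

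A missing input is replaced by zeros, by a class prototype of the inputs, or by any other filling. The loss is evaluated on the filled data. With $F_t=\frac1K\sum_k f_{t,k}$, the regret against a class $\mathcal C$ is
$$\mathrm{Reg}_T(\mathcal C)=\sum_{t=1}^T F_t(\Theta^t)-\inf_{\Theta\in\mathcal C}\sum_{t=1}^T F_t(\Theta).$$
For a bounded convex model with Lipschitz losses, online gradient descent makes this regret $O(\sqrt T)$ under every outage schedule. Remark 2 treats regret on the complete data.

We use two comparator classes.

- $\mathcal B$ contains the networks of any width with $\|\Theta\|_F\le1$. For encoder–head networks, these realize all linear maps of nuclear norm at most one.
- $\mathcal O_r$ contains the real $D\times r$ matrices with orthonormal columns.

## IV. The Workflow of MMO-FL with Complex Step Sizes

Group the hidden units in pairs $(a_j,b_j)$ and write $\theta_j=a_j+ib_j\in\mathbb C^D$. A complex matrix $\Theta$ with $r$ columns then represents a real network of width $2r$, with $X(\Theta)=\operatorname{Re}(\Theta\Theta^*)$. Pair $j$ has a fixed step size $z_j\in\mathbb C$. Each round has the following steps.

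**1) Client – Data Collection.** The client receives a batch and fills in the missing inputs.

**2) Client – Local Update.** Starting from $\Theta^t$, it performs $E$ iterations of
$$\begin{pmatrix}a_j\\b_j\end{pmatrix}\leftarrow\begin{pmatrix}a_j\\b_j\end{pmatrix}-\frac1{2E}\begin{pmatrix}\operatorname{Re}z_j&-\operatorname{Im}z_j\\ \operatorname{Im}z_j&\operatorname{Re}z_j\end{pmatrix}\begin{pmatrix}\nabla_{a_j}f_{t,k}\\ \nabla_{b_j}f_{t,k}\end{pmatrix}.$$
Let $H_{t,k,\tau}$ be $-\nabla g_{t,k}$ at the $\tau$-th local iterate. In complex notation, the update is
$$\theta_j\leftarrow\Big(I+\frac{z_j}{E}H_{t,k,\tau}\Big)\theta_j .$$

**3) Client – Upload.** The client sends its weights to the server.

**4) Server – Aggregation.** The server averages the weights to obtain $\tilde\Theta^t$ and normalizes them. *Ball normalization* sets $\Theta^{t+1}=\tilde\Theta^t/\max\{1,\|\tilde\Theta^t\|_F\}$. *Orthonormalization* applies Gram–Schmidt to the complex columns.

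If every $z_j$ equals a real number $\eta$, steps 2 and 3 and the averaging are those of [1], with learning rate $\eta/(2E)$. The normalization enforces bounded weights, which [1] assumes.

## V. Theoretical Analysis

We first treat real step sizes, then complex step sizes in a wide network, and finally a single complex step size in a narrow network.

### A. MMO-FL with a real step size

**Assumption 1.** Each $g_{t,k}$ is convex and differentiable on the real symmetric matrices, and $\|\nabla g_{t,k}\|\le1$.

This asks for convexity in the output only. It holds for the cross-entropy loss when $\|x\|\le1/\sqrt2$.

**Theorem 1.** *There are constants $c_1,c_2>0$ and a fixed batch of three samples, with three classes and three scalar modalities, such that the following holds for the cross-entropy loss with zero filling. Assumption 1 is satisfied. For every $\eta\in(0,1]$, there is a periodic outage schedule on which MMO-FL with step size $\eta$ and ball normalization has*
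$$\mathrm{Reg}_T(\mathcal B)\ge c_1T-c_2/\eta$$
*for all $T,K,E$, every width and every $\Theta^1\in\mathcal B$. The comparator needs only one hidden unit.*

*Proof.* See Appendix B.

The choice $\eta=\Theta(1/\sqrt T)$ thus gives linear regret. The updates caused by different sensors do not commute. Over one period, their commutators rotate the weights, and this rotation keeps the network from settling in the best direction.

### B. MMO-FL with complex step sizes and convex losses

Fix an integer $w$ with $1\le w\le T/3$, and set
$$n=80w,\qquad \eta=\frac{w}{T\log T},\qquad z_l=\eta\Big(1+i\log T\cdot\cos\frac{(2l-1)\pi}{2n}\Big),\quad l=1,\dots,n. \tag{1}$$
For each $l$, take $D$ pairs with step size $z_l$, initialized at $e_1/\sqrt{nD},\dots,e_D/\sqrt{nD}$. The real width is $160wD$.

**Theorem 2.** *Under Assumption 1, MMO-FL with the step sizes (1), this initialization and ball normalization satisfies*
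$$\mathrm{Reg}_T(\mathcal B)=O\Big(\Big(\frac{T\log(DT)}{w}+w\Big)\log T\Big)$$
*for every sequence of losses and all $K,E$. The implied constant is absolute.*

*Proof.* See Appendix C.

For $T\ge36\log(DT)$, the choice $w=\lceil\sqrt{T\log(DT)}\rceil$ gives regret $O(\sqrt{T\log(DT)}\log T)$. The data and the outages may depend on the learner's weights. This network is no cheaper to train than the convex model in $X$. The theorem shows that gradient descent on the layers can achieve the same rate, up to logarithms. The next result also saves computation.

### C. MMO-FL with one random step size and linear losses

**Assumption 2.** Up to additive constants, $g_{t,k}(X)=-\langle H_{t,k},X\rangle$. The real symmetric matrices $H_{t,k}$ are fixed independently of the learner's randomness, and $\|H_{t,k}\|\le1$. The $r$ largest eigenvalues of $H_{t,k}^2$ sum to at most $s$, where $1\le s\le r\le D$.

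One may always take $s=r$. Examples are the unhinged classification loss $\frac1C\sum_co_c-o_y$, the negative inner product of two encoded modalities, and the reconstruction loss $\|x\|^2-x^\top Xx$. For encoder–head networks with $r\le\min\{C,d\}$, von Neumann's trace inequality shows that the best member of $\mathcal O_r$ matches the best map of rank at most $r$ and spectral norm at most one.

Set
$$\kappa=r\Big(2+\log\frac Dr\Big),\qquad \eta=\sqrt{\frac{\kappa}{8sT}} .$$
Draw $\Theta^1$ uniformly among the complex $D\times r$ matrices with orthonormal columns. All pairs share one step size $z$, which is drawn once and independently of $\Theta^1$. The server orthonormalizes.

**Theorem 3.** *Suppose that Assumption 2 holds and $sT\ge2\kappa$. The following hold for all $K,E$.*

*(a) Let $z=\eta e^{i\varphi}$, where $\varphi$ has density $\frac2\pi\cos^2\varphi$ on $(-\frac\pi2,\frac\pi2)$. Then*
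$$\mathbb E\,\mathrm{Reg}_T(\mathcal O_r)\le4\sqrt{\kappa sT}.$$
*This remains true if each $\tilde\Theta^t$ is perturbed by an error $\Xi_t$ with $\|\Xi_t\|_F\le\eta$, provided that its law, given $z$ and the past, is invariant under multiplication by unit complex numbers.*

*(b) Let $z$ be uniform on $\{|z|<2\eta,\ \operatorname{Re}z>0\}$, with no perturbation, and let $J=\lceil\log_2(T+10)\rceil$. Run $n=\lceil8J^2\log(1/\delta)\rceil$ independent copies, where $0<\delta<1$, and mix their outputs by exponential weights. With probability at least $1-\delta$,*
$$\mathrm{Reg}_T(\mathcal O_r)\le15\sqrt{\kappa sT}+\sqrt{2rsT\log n}.$$

*Proof.* See Appendix D.

For $s=r\le D/2$, part (a) is optimal under Assumption 2 up to a constant. To see this, use diagonal matrices with independent random signs, shared by all clients. Every learner has expected gain zero. A comparator that picks the best coordinate in each of $r$ disjoint groups gains $\Omega(r\sqrt{T\log(D/r)})$. This is the usual lower bound for expert advice [21], [22].

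## VI. Oja's Algorithm with a Complex Step Size

Taking $K=E=r=s=1$ gives the following algorithm.

> **Algorithm 1**
> 1. Draw $\theta$ uniformly from the unit sphere of $\mathbb C^D$, and draw $\varphi$ with density $\frac2\pi\cos^2\varphi$. Set $z=e^{i\varphi}\sqrt{(2+\log D)/(8T)}$.
> 2. In round $t$, write $\theta=a+ib$. Play $v_t=a/\|a\|$ with probability $\|a\|^2$, and $v_t=b/\|b\|$ otherwise.
> 3. Observe $H_t$, replace $\theta$ by $\theta+zH_t\theta$, and normalize.

**Corollary 1.** *Let $T\ge2(2+\log D)$. For every fixed sequence of real symmetric matrices with $\|H_t\|\le1$,*
$$\lambda_{\max}\Big(\sum_{t=1}^TH_t\Big)-\mathbb E\sum_{t=1}^Tv_t^\top H_tv_t\le4\sqrt{(2+\log D)\,T}.$$

*Proof.* We have $\mathbb E[v_tv_t^\top\mid\theta]=aa^\top+bb^\top=X(\theta)$. Apply Theorem 3(a). ∎

A round costs $O(D^2)$ arithmetic operations for a dense matrix, and $O(D)$ when $H_t=x_tx_t^\top$.

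**Remark 1 (Quantized uploads).** Using randomness shared with the server, each client can multiply its weights by an independent uniform phase and apply subtractive dithering [23] with mesh $\eta/\sqrt{Dr}$. The dithering error is uniform on a cube and independent of the input. After the phase is undone, the error is phase-invariant and has norm at most $\eta$. The same holds for the average over clients. Theorem 3(a) therefore needs only $O(\log(DT))$ uploaded bits per weight per round.

**Remark 2 (Regret on complete data).** Consider an encoder–head network whose unhinged losses on the complete data satisfy Assumption 2. Suppose that each modality is present at each client with a known probability $p\ge\beta$, independently across rounds and of the learner's randomness. Multiply each present input by $\beta/p$ and fill the others with zeros. This does not increase any singular value of $H_{t,k}$, and the new matrix has mean $\beta H_{t,k}$. Since $\Theta^t$ is independent of the outages in round $t$, Theorem 3(a) bounds the expected regret on the complete data by $4\sqrt{\kappa sT}/\beta$.

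**Remark 3 (Adaptive streams).** If the real width is below $D$, an adversary who sees $\Theta^1$ can choose a unit vector $v$ orthogonal to every hidden unit and present $H_t=vv^\top$. The unperturbed weights then never move. For this workflow, Theorem 2 therefore needs width at least $D$, and Theorem 3 needs an oblivious stream.

## VII. Conclusion

For norm-constrained linear encoder–head networks, sensor outages alone can give ordinary MMO-FL linear regret. Rotating the gradient within pairs of hidden units restores sublinear regret. Wide networks handle all convex Lipschitz losses, while narrow networks attain the optimal rate for oblivious linear losses. We do not know the smallest sufficient width for convex losses, and our results do not cover general trainable nonlinear encoders.

## Appendix A: Gain and Growth

Fix a run of the algorithm. We freeze the matrices $H_{t,k,\tau}$ produced by this run and regard $z$ as a free complex variable. Define
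$$H_t=\frac1{KE}\sum_{k,\tau}H_{t,k,\tau},\qquad Q_t(z)=\frac1K\sum_k\prod_{\tau}\Big(I+\frac zEH_{t,k,\tau}\Big),\qquad P_t(z)=Q_t(z)\cdots Q_1(z),$$
with later factors on the left. Column $j$ of $\tilde\Theta^t$ is $Q_t(z_j)\theta_j^t$. Moreover,
$$P_T(0)=I,\qquad P_T'(0)=\sum_tH_t .$$
Write $X_t=X(\Theta^t)$, and call $\Gamma=\sum_t\langle H_t,X_t\rangle$ the *gain*.

**Lemma 1.** *Suppose that all $\|H_{t,k,\tau}\|\le L\le1$ and $|z|\le1$. Then*
$$\|Q_t(z)-I-zH_t\|\le L^2|z|^2,\qquad \|Q_t(z)^*Q_t(z)-I-2\operatorname{Re}z\,H_t\|\le6L^2|z|^2. \tag{2}$$
*Under Assumption 2, every complex $\Theta$ with $r$ orthonormal columns satisfies*
$$\|Q_t(z)\Theta\|_F^2\le r+2\operatorname{Re}z\,\langle H_t,X(\Theta)\rangle+6s|z|^2. \tag{3}$$

*Proof.* Let $N=Q_t(z)-I-zH_t$. Expanding the products gives $\|N\|\le e^{L|z|}-1-L|z|\le L^2|z|^2$. The second matrix in (2) equals
$$|z|^2H_t^2+N+N^*+\bar zH_tN+zN^*H_t+N^*N .$$
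Each of these six terms has norm at most $L^2|z|^2$.

For (3), let $\|\cdot\|_{(r)}$ be the sum of the $r$ largest singular values. Under Assumption 2, $H_{t,k,\tau}=H_{t,k}$, and $\|H_{t,k}^j\|_{(r)}\le s$ for $j\ge2$. Hence $\|N\|_{(r)}\le s|z|^2$. Since $H_t^2\preceq\frac1K\sum_kH_{t,k}^2$, we also have $\|H_t^2\|_{(r)}\le s$. Each of the six terms thus has $(r)$-norm at most $s|z|^2$. Finally, $|\operatorname{tr}(\Theta^*A\Theta)|\le\|A\|_{(r)}$ for every $A$. ∎

**Lemma 2.** *Use ball normalization with $\|\Theta^1\|_F\le1$, and let $L$ be as in Lemma 1. If $\operatorname{Re}z_j=\eta$ and $|z_j|\le\zeta\le1$ for every $j$, then*
$$\Big|\,2\eta\Gamma-\log\max\Big\{1,\ \max_{t\le T}\sum_j\|P_t(z_j)\theta_j^1\|^2\Big\}\Big|\le1+38L^2\zeta^2T .$$

*Proof.* Put $\nu_t=\|\Theta^t\|_F^2$, $\tilde\nu_t=\|\tilde\Theta^t\|_F^2$ and $\mu_t=\max\{1,\tilde\nu_t\}$. By (2),
$$|\tilde\nu_t-\nu_t-2\eta\langle H_t,X_t\rangle|\le6L^2\zeta^2 .$$
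In particular, $0\le\mu_t-1\le8L\zeta$, so $|\mu_t-1-\log\mu_t|\le32L^2\zeta^2$. Also $\tilde\nu_t=\nu_{t+1}+\mu_t-1$. Summing over $t$ and using $|\nu_{T+1}-\nu_1|\le1$ gives
$$\Big|2\eta\Gamma-\log\prod_t\mu_t\Big|\le1+38L^2\zeta^2T .$$
Since $\theta_j^{t+1}=P_t(z_j)\theta_j^1/\sqrt{\mu_1\cdots\mu_t}$, we have
$$\mu_1\cdots\mu_t=\max\Big\{\mu_1\cdots\mu_{t-1},\ \sum_j\|P_t(z_j)\theta_j^1\|^2\Big\}.$$
Induction identifies $\prod_t\mu_t$ with the maximum in the statement. ∎

The learner's gain is thus governed by the size of $P_t$ at its step sizes, while the comparator's gain is governed by $P_T'(0)$. The remaining appendices compare these two quantities.

## Appendix B: Proof of Theorem 1

**Step 1: a product that grows too slowly.** For $m=1,2,3$, let
$$q_m=\sqrt{3/2}\,\big(e_m-\tfrac13\mathbf 1\big)\in\mathbb R^3,\qquad B_m=\operatorname{dil}(q_me_m^\top).$$
The $q_m$ are unit vectors with pairwise inner products $-1/2$. For small $h>0$, set $h_1=h+h^2/8$ and $h_2=h_3=h$, and define
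$$\Pi=e^{h_3B_3}e^{h_2B_2}e^{h_1B_1},\qquad \lambda_0=\lambda_{\max}\Big(\sum_mh_mB_m\Big).$$
We show that the spectral radius $\rho(\Pi)$ is less than $e^{\lambda_0}$. The Baker–Campbell–Hausdorff formula gives
$$\log\Pi=hS+h^2S'+O(h^3),\qquad S=\sum_mB_m,\qquad S'=\tfrac18B_1+\tfrac12\sum_{m>m'}[B_m,B_{m'}].$$

The matrix $\sum_mq_me_m^\top$ is $\sqrt{3/2}$ times the projection onto $\mathbf 1^\perp$. Hence $S$ has eigenvalues $0$ and $\pm\sqrt{3/2}$. Its top eigenspace has the orthonormal basis $(y_1,y_1)/\sqrt2$, $(y_2,y_2)/\sqrt2$, where
$$y_1=(2,-1,-1)/\sqrt6,\qquad y_2=(0,1,-1)/\sqrt2 .$$
In this basis, the compression of $B_1$ is $\operatorname{diag}(\sqrt{2/3},0)$. For $m\ne m'$, we have $B_mB_{m'}=\operatorname{diag}(0,-\frac12e_me_{m'}^\top)$ in block form. Therefore
$$\tfrac12\sum_{m>m'}[B_m,B_{m'}]=\operatorname{diag}\big(0,-\tfrac14A\big),\qquad A=\begin{pmatrix}0&-1&-1\\1&0&-1\\1&1&0\end{pmatrix}.$$
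Since $y_1^\top Ay_2=-1/\sqrt3$, the compression of $S'$ is
$$\frac1{8\sqrt3}\begin{pmatrix}\sqrt2&1\\-1&0\end{pmatrix},$$
whose eigenvalues are $(1\pm i)/(8\sqrt6)$.

The first-order perturbations of a semisimple eigenvalue are the eigenvalues of the compressed perturbation [24, Ch. II]. It follows that
$$\log\rho(\Pi)=h\sqrt{3/2}+\frac{h^2}{8\sqrt6}+o(h^2).$$
On the other hand, the test vector $(y_1,y_1)/\sqrt2$ gives
$$\lambda_0\ge h\sqrt{3/2}+\frac{2h^2}{8\sqrt6}.$$
We can therefore fix $h\le1$ and $\delta>0$ such that $0<\log\rho(\Pi)<\lambda_0-\delta$. We also fix an induced matrix norm with $\|\Pi\|_\diamond<e^{\lambda_0-\delta}$. All implied constants below depend only on these choices.

**Step 2: the stream.** In every round, each client's batch consists of the samples $(\gamma e_y,y)$ for $y=1,2,3$, and its loss is their average cross-entropy. The constant $\gamma\le1/\sqrt2$ will be chosen small. Put $\alpha=\frac\gamma3\sqrt{2/3}$.

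One period has three phases. In phase $m$, only modality $m$ is available, and the phase lasts $\lceil h_m/(\eta\alpha)\rceil$ rounds. Let $m_t$ be the phase of round $t$. The number $N$ of complete periods satisfies
$$\eta\alpha T/7-1\le N\le\eta\alpha T/h .$$

In phase $m$, only the sample with label $m$ has a nonzero input. If $o$ is its output, then
$$-\nabla g_{t,k}(X)=\frac\gamma3\operatorname{dil}\big((e_m-\operatorname{softmax}(o))e_m^\top\big).$$
Every local iterate has Frobenius norm at most $e$, so $o=O(\alpha)$. Consequently, for $\Theta\in\mathcal B$,
$$H_{t,k,\tau}=\alpha B_{m_t}+O(\alpha^2),\qquad F_t(\Theta)=\log3-\alpha\langle B_{m_t},X(\Theta)\rangle+O(\alpha^2). \tag{4}$$

**Step 3: the regret.** By (2) and (4), $Q_t(\eta)=e^{\eta\alpha B_{m_t}}+O(\eta\alpha^2)$. A period has $O(1/(\eta\alpha))$ rounds. The product of the $Q_t(\eta)$ over a period is therefore $\Pi+O(\alpha)$, and the product over part of a period has norm $O(1)$.

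For sufficiently small $\alpha$, the product over each period has $\diamond$-norm at most $e^{\lambda_0-\delta}$. Hence $\log\|P_t(\eta)\|\le N(\lambda_0-\delta)+O(1)$ for all $t\le T$. Lemma 2 with $L=O(\alpha)$ gives
$$\Gamma\le N(\lambda_0-\delta)/\eta+O(1/\eta+\alpha^2T).$$

As the comparator, take a unit top eigenvector $v$ of $\sum_mh_mB_m$. It satisfies
$$\alpha\sum_tv^\top B_{m_t}v\ge N(\lambda_0-3\eta\alpha)/\eta-O(1/\eta).$$
Combining the last two bounds with (4), and using $N\alpha=O(\alpha^2T)$, we obtain
$$\mathrm{Reg}_T(\mathcal B)\ge\delta\alpha T/7-O(\alpha^2T)-O(1/\eta).$$
Fixing a sufficiently small $\alpha$ proves the theorem. ∎

## Appendix C: Proof of Theorem 2

**Lemma 3.** *Let $p$ be a polynomial with $p(0)=1$ and $p'(0)=\lambda\in\mathbb R$. Suppose that*
$$\log|p(z)|\le T|\operatorname{Re}z|+3T|z|^2\qquad\text{for }|z|\le1 .$$
*Then the points (1) satisfy*
$$\log\max\{1,\max_l|p(z_l)|\}\ge\eta\max\{\lambda,0\}-3T\eta^2-22\eta-\log5 .$$

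*Proof.* Let $\ell=\log T\ge1$ and $\mu=\log\max\{1,\max_{|y|\le\eta\ell}|p(\eta+iy)|\}$. We first bound $\mu$ from below, and then pass from the segment to the points $z_l$.

Write $z=x+iy$. The rectangle $0\le x\le\eta$, $|y|\le\eta\ell$ lies in the unit disc. On it, the subharmonic function $u(z)=\log|p(z)e^{3Tz^2}|$ satisfies $u\le Tx+6Tx^2\le7Tx$. Compare $u$ with the harmonic function
$$\psi(z)=(\mu+3T\eta^2)\frac x\eta+7T\eta\,\sin\frac{\pi x}{2\eta}\cdot\frac{\cosh(\pi y/(2\eta))}{\cosh(\pi\ell/2)} .$$
On the left side of the rectangle, $u\le0=\psi$. On the right side, $u\le\mu+3T\eta^2\le\psi$. On the top and bottom, $u\le7Tx\le\psi$, because $\sin(\pi x/(2\eta))\ge x/\eta$.

By the maximum principle, $u\le\psi$ throughout the rectangle. Both functions vanish at $0$. Comparing their derivatives in $x$ there gives
$$\lambda\le\frac{\mu+3T\eta^2}{\eta}+\frac{7\pi T}{2\cosh(\pi\ell/2)}\le\frac{\mu+3T\eta^2}\eta+22. \tag{5}$$

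Next let $f(\sigma)=p(\eta(1+i\ell\sigma))$. Inside the Bernstein ellipse of parameter $2$, we have $|\sigma|\le5/4$. There the argument of $p$ has modulus at most $3w/T\le1$, so $|f|\le e^{12w}$.

A function that is analytic and bounded by $A$ in this ellipse is within $2A\,2^{-N}$ of a polynomial of degree $N$ on $[-1,1]$ [25, Thm. 8.2]. Taking $N=18w+1$ gives a polynomial $q$ with $|f-q|\le1$ on $[-1,1]$.

By Bernstein's inequality, $\phi\mapsto q(\cos\phi)$ has derivative at most $N\|q\|_\infty$ in modulus. Every $\phi\in[0,\pi]$ is within $\pi/(2n)$ of an angle $(2l-1)\pi/(2n)$, and $n\ge4N$. Hence $|q|\ge\|q\|_\infty/2$ at one of the nodes. It follows that
$$\max_{[-1,1]}|f|\le2\max_l|p(z_l)|+3\le5\max\{1,\max_l|p(z_l)|\}.$$
Together with (5) and $\mu\ge0$, this proves the lemma. ∎

**Proof of Theorem 2.** All step sizes have real part $\eta$ and modulus at most $\zeta=2w/T<1$. Each local iterate $\Theta'$ of round $t$ satisfies $\|\Theta'-\Theta^t\|_F\le e^\zeta-1\le2\zeta$. Thus $X'=X(\Theta')$ is within $8\zeta$ of $X_t$ in nuclear norm. By Assumption 1, every comparator $X^\star$ satisfies
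$$g_{t,k}(X_t)-g_{t,k}(X^\star)\le\langle-\nabla g_{t,k}(X'),X^\star-X'\rangle+8\zeta\le\langle H_{t,k,\tau},X^\star-X_t\rangle+16\zeta .$$
Let $\lambda=\lambda_{\max}(\sum_tH_t)$. We average over $k$ and $\tau$, sum over $t$, and use $X^\star\succeq0$ and $\operatorname{tr}X^\star\le1$. This gives
$$\mathrm{Reg}_T(\mathcal B)\le\max\{\lambda,0\}-\Gamma+16\zeta T. \tag{6}$$

Let $v$ be a real unit eigenvector for $\lambda$, and set $p(z)=v^\top P_T(z)v$. Then $p(0)=1$ and $p'(0)=\lambda$. By (2), $\|Q_t(z)\|^2\le1+2|\operatorname{Re}z|+6|z|^2$ for $|z|\le1$, so Lemma 3 applies.

With our initialization, the sum in Lemma 2 at time $T$ equals
$$\frac1{nD}\sum_l\|P_T(z_l)\|_F^2\ge\frac1{nD}\max_l|p(z_l)|^2 .$$
Lemmas 2 and 3 now yield
$$\Gamma\ge\max\{\lambda,0\}-O\Big(\frac{\log(nD)+\zeta^2T}{\eta}\Big).$$
Substitute this into (6), with $\eta=w/(T\log T)$, $\zeta=2w/T$ and $n\le27T$. The argument applies to each realized run, so it allows adaptively chosen losses. ∎

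## Appendix D: Proof of Theorem 3

**Lemma 4.** *Let $p$ be a polynomial with $p(0)=1$ and $p'(0)=\lambda\in\mathbb R$. If $\log|p(iy)|\le by^2$ for $|y|\le\eta$, then*
$$\frac2{\pi\eta}\int_{-\pi/2}^{\pi/2}\log|p(\eta e^{i\varphi})|\cos\varphi\,d\varphi\ge\lambda-\frac{4b\eta}{3\pi}.$$

*Proof.* The subharmonic function $u(z)=\log|p(z)e^{bz^2}|$ is nonpositive on $[-i\eta,i\eta]$. Fix $A>0$. Take the boundary values $\max\{u,-A\}$ on the right half of the circle $|z|=\eta$, and extend them oddly under $z\mapsto-\bar z$. Let $\psi$ be their Poisson integral.

The function $\psi$ is bounded and harmonic, and it vanishes on the imaginary diameter. The maximum principle, with the two exceptional boundary points $\pm i\eta$, gives $u\le\psi$ on the right half-disc. Both functions vanish at $0$, so
$$\lambda=\partial_xu(0)\le\partial_x\psi(0)=\frac2{\pi\eta}\int_{-\pi/2}^{\pi/2}\max\{u(\eta e^{i\varphi}),-A\}\cos\varphi\,d\varphi .$$
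Let $A\to\infty$ and use $\int_{-\pi/2}^{\pi/2}\cos2\varphi\cos\varphi\,d\varphi=2/3$. ∎

**Setup.** We have $\eta\le1/4$ and $sT\eta^2=\kappa/8$. By Assumption 2, the polynomials $Q_t$ do not depend on the learner's randomness. Let $W\in\mathcal O_r$ be an optimal comparator, and set
$$p(z)=\det\big(W^\top P_T(z)W\big),\qquad \lambda=p'(0)=\sum_t\langle H_t,WW^\top\rangle .$$
Then $p(0)=1$ and $\mathrm{Reg}_T(\mathcal O_r)=\lambda-\Gamma$.

**Step 1: gain and volume.** Condition on $z$. Write the orthonormalization as
$$Q_t(z)\Theta^t+\Xi_t=\Theta^{t+1}R_t,$$
where $R_t$ is an $r\times r$ matrix. In both parts of the theorem, (2) shows that the left side is within $3/4$ of $\Theta^t$ in spectral norm. Hence $\log|\det R_t|$ is bounded. From $\log x\le x-1$ we get
$$2\log|\det R_t|\le\|Q_t(z)\Theta^t+\Xi_t\|_F^2-r. \tag{7}$$

Define $Y_t=W^\top Q_T(z)\cdots Q_t(z)$, with $Y_{T+1}=W^\top$, and let $\Phi_t=\log|\det(Y_t\Theta^t)|$. Then $\Phi_{T+1}\le0$, and
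$$\Phi_{t+1}+\log|\det R_t|=\log|\det(Y_t\Theta^t+Y_{t+1}\Xi_t)|. \tag{8}$$
Without perturbations, the right side of (8) equals $\Phi_t$. Summing over $t$ and using (7) and (3) gives
$$\Phi_1\le\Gamma\operatorname{Re}z+3sT|z|^2. \tag{9}$$

With perturbations, note that $\omega\mapsto\log|\det(Y_t\Theta^t+\omega Y_{t+1}\Xi_t)|$ is subharmonic. Its average over $|\omega|=1$ is therefore at least $\Phi_t$. By phase invariance, the right side of (8) has conditional expectation at least $\Phi_t$. Also, $\Xi_t$ has conditional mean zero, so it adds at most $\eta^2$ to the expectation of the right side of (7). Thus
$$\mathbb E[\Phi_1\mid z]\le\mathbb E[\Gamma\mid z]\operatorname{Re}z+3sT|z|^2+\eta^2T/2. \tag{10}$$
The telescoping is valid when $\mathbb E[\Phi_1\mid z]>-\infty$, since each $\Phi_t$ is bounded above and is then integrable by induction. Otherwise (10) is trivial.

The derivation of (9) works for every orthonormal initialization and every $|z|\le1/2$. Applying it with $\Theta^1=W$ and $z=iy$ gives
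$$\log|p(iy)|\le3sTy^2\qquad\text{for }|y|\le2\eta. \tag{11}$$
Lemma 4 with $b=3sT$ now yields
$$\frac2{\pi\eta}\int_{-\pi/2}^{\pi/2}\log|p(\eta e^{i\varphi})|\cos\varphi\,d\varphi\ge\lambda-\frac{\kappa}{2\pi\eta}. \tag{12}$$

**Step 2: the random initialization.** Factor $Y_1=AZ^*$, where $A$ is $r\times r$ and $Z$ has $r$ orthonormal columns. Then $|p(z)|=|\det A|\,|\det(Z^*W)|\le|\det A|$. Hence
$$\Phi_1\ge\log|p(z)|-\xi/2,\qquad\text{where }\ \xi=-\log|\det(Z^*\Theta^1)|^2\ge0. \tag{13}$$

Represent $\Theta^1$ as $G(G^*G)^{-1/2}$, where $G$ is a standard complex Gaussian $D\times r$ matrix independent of $z$. Jensen's inequality gives $\mathbb E\log\det(G^*G)\le r\log D$.

Given $z$, the variable $|\det(Z^*G)|^2$ is distributed as a product of independent $\mathrm{Gamma}(j,1)$ variables, $j=1,\dots,r$. The expected logarithm of the $j$-th factor is at least $\log j-1$. Therefore
$$\mathbb E[\xi\mid z]\le r\log D-\log r!+r\le\kappa. \tag{14}$$

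**Step 3: proof of (a).** Here $|z|=\eta$, and $\eta^2T\le\kappa/8$ because $s\ge1$. Equations (10), (13) and (14) give
$$\mathbb E[\Gamma\mid z]\ge\frac{\log|p(z)|-15\kappa/16}{\eta\cos\varphi}.$$
Integrate against $\frac2\pi\cos^2\varphi\,d\varphi$ and apply (12). The result is
$$\lambda-\mathbb E\Gamma\le\frac\kappa{2\pi\eta}+\frac{15\kappa}{4\pi\eta}=\frac{17\sqrt8}{4\pi}\sqrt{\kappa sT}\le4\sqrt{\kappa sT}.$$

**Step 4: proof of (b).** Put $R=5\kappa/\eta\le15\sqrt{\kappa sT}$. On the right half-disc of radius $2\eta$, define the subharmonic function
$$u(z)=\log|p(z)|-(\lambda-R)\operatorname{Re}z-5\kappa/2 .$$
On this half-disc, $3sT|z|^2\le3\kappa/2$. By (9) and (13), a copy has regret at most $R$ whenever $u(z)>0$ and $\xi\le2\kappa$. We bound the area of $\{u>0\}$ from below using three facts.

- By (11), $u\le-\kappa$ on the imaginary diameter. Thus $u_+=\max\{u,0\}$, extended by zero to the left half-disc, is continuous and subharmonic.
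- By (12), $\frac2{\pi\eta}\int_{-\pi/2}^{\pi/2}u(\eta e^{i\varphi})\cos\varphi\,d\varphi\ge(5\pi-10.5)\frac{\kappa}{\pi\eta}\ge\frac{4\kappa}{\pi\eta}$. Hence $u\ge\kappa$ at some point with $|z|=\eta$.
- We have $|\lambda|\le rT$, and (2) gives $\log|p(z)|\le\frac34rT$ for $|z|\le\frac12$. Since $\kappa\ge2r$, it follows that $u\le(T+10)\kappa$.

Let $\mu(\rho)=\max_{|z|\le\rho}u_+(z)$. The last two facts give $0<\mu(2\eta)\le2^J\mu(\eta)$. So there is a radius $\rho\in[\eta,2\eta-\eta/J]$ with $\mu(\rho+\eta/J)\le2\mu(\rho)$.

Consider the disc of radius $\eta/J$ centred at a point where $\mu(\rho)$ is attained. On this disc, $u_+$ has mean at least $\mu(\rho)$ and maximum at most $2\mu(\rho)$. It is therefore positive on at least half of the disc. The half-disc from which $z$ is drawn has area $2\pi\eta^2$, so
$$\Pr(u(z)>0)\ge\frac1{4J^2}.$$

By (14) and Markov's inequality, $\Pr(\xi\le2\kappa\mid z)\ge1/2$. Each copy thus has regret at most $R$ with probability at least $1/(8J^2)$. With probability at least $1-\delta$, this holds for at least one of the $n$ copies.

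Finally, the gain of a copy in one round satisfies $|\langle H_t,X_t\rangle|\le\|\Theta^t\|_F\|H_t\Theta^t\|_F\le\sqrt{rs}$. For gains in an interval of length $2\sqrt{rs}$, exponential weights trails the best of $n$ experts by at most $\sqrt{2rsT\log n}$ [21, Thm. 2.2]. Adding this to $R$ proves (b). ∎
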